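\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oF}{\overline{F}}
\newcommand{\oG}{\overline{G}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\hG}{\widehat{G}}

\title{Stabilizing Fractional Erlang Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the fractional Erlang queue the interarrival times and the service times form two i.i.d.\ sequences with infinite mean, which depend on each other. We ask for which service laws some dependence between the two sequences makes the waiting times tight. Let the interarrival tail satisfy $\oF(x)\sim cx^{-\nu}$, $0<\nu<1$, and let $\oG$ be the service tail. Under a regularity assumption on $\oG-\oF$, we show that such a coupling exists if and only if $\int_1^\infty(\oG(x)-\oF(x))_+x^{\nu-1}dx<\infty$. For couplings generated one customer at a time we give a necessary and sufficient condition valid for every service law. In particular, the services of a stable queue can be stochastically longer than its interarrival times. For the laws of the fractional Erlang queue a stable coupling exists exactly when $\lambda\le\mu$, whereas a classical Erlang queue with at least two phases has none at $\lambda=\mu$. At this critical load we find which moments of the waiting time can be kept bounded by couplings generated one customer at a time and, for $\nu\le1/2$, by arbitrary couplings.
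\end{abstract}

\maketitle

\section{Introduction}
A single-server queue is usually classified by comparing two means. By the theorem of Loynes \cite{Loynes}, a queue with stationary ergodic input is stable when the mean service time is the smaller one and unstable when it is the larger one, however services and arrivals depend on each other.

For queues driven by Mittag-Leffler times both means are infinite. The fractional $M/M/1$ queue was defined in \cite{CPP}, and the fractional Erlang queue $M/E_k/1$ by Ascione, Leonenko and Pirozzi in \cite{ALP}. In the latter paper it is shown that the interarrival times are i.i.d.\ Mittag-Leffler variables, that the service times are i.i.d.\ generalized Erlang variables, and that arrivals and services are not independent. Other Mittag-Leffler queues, some with independent arrival and service processes, are studied in \cite{BGS,GSV,AC}, where recurrence and scaling limits are obtained model by model.

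Outside the fractional setting, the effect of dependence on waiting times with finite means is considered in \cite{Muller,BBR}, and $GI/GI/1$ queues with two infinite means in \cite{Szczotka}. If the pairs formed by an interarrival time and a service time are i.i.d.\ with a given joint law, the case of an undefined drift is decided by the test of Erickson \cite{Erickson}. These infinite-mean results all start from a prescribed dependence.

In this paper we prescribe only the laws $F$ and $G$ of the two i.i.d.\ sequences, and we ask whether \emph{some} dependence makes the queue stable, in the sense that the waiting times are tight. Suppose that the interarrival tail satisfies $\oF(x)\sim cx^{-\nu}$ with $0<\nu<1$, and that $\oG-\oF$ satisfies the regularity condition \eqref{eq:reg}. We prove that the answer is positive if and only if
\begin{equation}\label{eq:test}
\int_1^{\infty}\bigl(\oG(x)-\oF(x)\bigr)_+\,x^{\nu-1}\,dx<\infty .
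\end{equation}
For instance, if $A$ is a Mittag-Leffler interarrival time, services distributed as $A+A/\log^\beta(e+A)$, $\beta>0$, can be made stable exactly when $\beta>1$.

In Section \ref{sec2} we collect the facts on the fractional Erlang queue that we need. In Section \ref{sec3} we define coupled queues and the subclass of sequential couplings, which are generated one customer at a time.

In Section \ref{sec4} the problem is solved for sequential couplings and an arbitrary service law (Theorem \ref{thm:seq}). The criterion is the finiteness of a one-sided transport cost.

In Section \ref{sec5} we obtain a necessary condition that holds for all couplings and all laws (Theorem \ref{thm:nec}), and we deduce the test \eqref{eq:test} together with its version for moments (Theorem \ref{thm:test}).

In Section \ref{sec6} we go back to the laws of the fractional Erlang queue. Subsection \ref{sub61} shows that they admit a stable coupling if and only if $\lambda\le\mu$, while the queue of \cite{ALP} is stable only for $\lambda<\mu$. Subsection \ref{sub62} shows that, for $\lambda=\mu$ and $k\ge2$, a sequential coupling can keep the $q$-th moment of the waiting time bounded if and only if $q<\min\{\nu,1-\nu\}$. For $\nu\le1/2$ no other coupling does better; for $\nu>1/2$ we leave this open. Subsection \ref{sub63} deals with services that are stochastically longer than the interarrival times.

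Section \ref{sec7} closes the paper with an explicit algorithm for a stable queue at the critical load.

\section{Fractional Erlang Queues}\label{sec2}
Unless otherwise stated, $\nu\in(0,1)$. For a probability law $H$ on $[0,\infty)$ we write $\overline H(x)=H((x,\infty))$ and $\widehat H(v)=\int e^{-vx}H(dx)$. The letters $c$ and $C$ denote positive constants.

Let $\sigma_\nu$ be the $\nu$-stable subordinator, with $\E[e^{-v\sigma_\nu(t)}]=e^{-tv^\nu}$, and let $L_\nu$ be its inverse. Take an independent $M/E_k/1$ queue, initially empty, with arrival rate $\lambda$ and $k$ service phases of rate $k\mu$. The fractional Erlang queue of \cite{ALP} is this queue observed at time $L_\nu(t)$. An event that occurs at time $y$ in the classical queue is thus moved to time $\sigma_\nu(y)$.

The interarrival times have the Mittag-Leffler law $F=ML_\nu(\lambda)$, which is the law of $\sigma_\nu$ at an independent exponential time of mean $1/\lambda$. The service times have the generalized Erlang law $G=GE_\nu(k,k\mu)$, which is the law of $\sigma_\nu$ at an independent Erlang time of shape $k$ and mean $1/\mu$. Hence
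\begin{equation}\label{eq:LT}
\hF(v)=\Bigl(1+\frac{v^\nu}{\lambda}\Bigr)^{-1},\qquad
\hG(v)=\Bigl(1+\frac{v^\nu}{k\mu}\Bigr)^{-k}.
\end{equation}
The series for the stable density \cite[XVII.6]{Feller} gives $\bP(\sigma_\nu(1)>x)=x^{-\nu}/\Gamma(1-\nu)+O(x^{-2\nu})$ as $x\to\infty$. By scaling,
\[
\Bigl|\bP(\sigma_\nu(t)>x)-\frac{tx^{-\nu}}{\Gamma(1-\nu)}\Bigr|\le Ct^2x^{-2\nu},\qquad t,x>0,
\]
the bound being trivial when $tx^{-\nu}\ge1$. Integrating in $t$ we get
\begin{equation}\label{eq:tails}
\oF(x)=\frac{x^{-\nu}}{\lambda\Gamma(1-\nu)}+O(x^{-2\nu}),\qquad
\oG(x)=\frac{x^{-\nu}}{\mu\Gamma(1-\nu)}+O(x^{-2\nu}).
\end{equation}

Our general criteria use only the following property of the interarrival law:
\begin{equation}\label{eq:H}
\oF(x)\sim c_Fx^{-\nu}\quad\text{as }x\to\infty,\text{ for some }c_F>0.
\end{equation}
It implies $1-\hF(v)\sim c_F\Gamma(1-\nu)v^\nu$ as $v\to0$. Moreover, for independent $A_i$ with law $F$, Markov's inequality gives
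\begin{equation}\label{eq:sum}
\bP(A_1+\dots+A_m>x)\le\frac{m\,\E[\min\{A_1,x\}]}{x}\le Cmx^{-\nu},\qquad x>0.
\end{equation}

\section{Coupled Queues}\label{sec3}
Let $F$ and $G$ be laws on $[0,\infty)$. By a \emph{coupling} we mean two sequences $(A_n)_{n\ge0}$ and $(S_n)_{n\ge0}$ on one probability space, the first i.i.d.\ with law $F$ and the second i.i.d.\ with law $G$. Nothing is assumed about their joint law, not even stationarity. Here $S_n$ is the service time of customer $n$, and $A_n$ is the time between the arrivals of customers $n$ and $n+1$. Under the first-come first-served discipline, the waiting times are given by $W_0=0$ and
\begin{equation}\label{eq:lindley}
W_{n+1}=(W_n+S_n-A_n)_+ .
\end{equation}
In particular
\begin{equation}\label{eq:work}
S_0+\dots+S_{n-1}\le A_0+\dots+A_{n-1}+W_n .
\end{equation}

We call the coupling \emph{stable}, or $0$-stable, if $(W_n)_{n\ge0}$ is tight. For $q>0$ we call it \emph{$q$-stable} if $\sup_n\E[W_n^q]<\infty$. A $q$-stable coupling is $q'$-stable for all $q'\in[0,q]$.

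We call the coupling \emph{sequential} (or co-adapted) if there is a filtration $(\cF_n)$ such that $(A_n,S_n)$ is $\cF_{n+1}$-measurable, $A_n$ is independent of $\cF_n$, and $S_n$ is independent of $\cF_n$. The joint law of $(A_n,S_n)$ is allowed to depend on the past.

Let us first look at the two most familiar couplings.

\begin{lem}\label{lem:two}
Let $F=ML_\nu(\lambda)$ and $G=GE_\nu(k,k\mu)$. The coupling given by the fractional Erlang queue is stable if and only if $\lambda<\mu$. The coupling in which the two sequences are independent is never stable.
\end{lem}
\begin{proof}
In the first case $W_n$ has the law of $(W_n^1)^{1/\nu}\sigma_\nu(1)$, where $W_n^1$ is the waiting time in the classical queue and the two factors are independent. The sequence $(W_n^1)$ is tight exactly when $\lambda<\mu$. In the second case, by \eqref{eq:work},
\[
\bP(W_n\ge n^{1/\nu})\ge\bP\Bigl(\sum_{i<n}S_i\ge2n^{1/\nu}\Bigr)\,\bP\Bigl(\sum_{i<n}A_i\le n^{1/\nu}\Bigr).
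\]
Both factors have positive limits, because each sum divided by $n^{1/\nu}$ converges in law to a positive multiple of $\sigma_\nu(1)$.
\end{proof}

For necessary conditions it is convenient to pass to a steady state.

\begin{lem}\label{lem:stat}
Suppose that $F$ and $G$ admit a $q$-stable coupling, $q\ge0$. Then there is a stationary sequence $(A_n,S_n,W_n)_{n\ge0}$ in $[0,\infty)^3$ which satisfies \eqref{eq:lindley}, hence also \eqref{eq:work}, and in which $(A_n)$ and $(S_n)$ are i.i.d.\ with laws $F$ and $G$. If $q>0$, then $\E[W_0^q]<\infty$. If the given coupling is sequential, then $A_0$ is independent of $W_0$, and so is $S_0$.
\end{lem}
\begin{proof}
Let $P_N$ be the average over $0\le m<N$ of the laws of $(A_{m+n},S_{m+n},W_{m+n})_{n\ge0}$ in the given coupling. Every coordinate is tight, so $(P_N)$ has a weak limit point in the product topology, and this limit is shift invariant. The laws of $(A_n)$ and of $(S_n)$ are the same under every $P_N$, and \eqref{eq:lindley} defines a closed set. The moment bound follows from Fatou's lemma. In the sequential case the law of $(W_0,A_0)$ under $P_N$ has the form $H_N\otimes F$, and this form is preserved in the limit. The same holds for $(W_0,S_0)$.
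\end{proof}

We refer to this sequence as a \emph{stationary version} of the queue.

\section{Stability under sequential couplings}\label{sec4}
For $p>0$ let us define the one-sided transport cost
\[
\cT_p(F,G)=\inf\E[(S-A)_+^p],
\]
where the infimum is over all pairs $(A,S)$ with marginals $F$ and $G$.

To build a stable queue we start from a pair of finite cost. When the backlog is $z$, we exchange two ranges of interarrival times of order $z$. This leaves the law $F$ unchanged and adds to the backlog a symmetric jump of order $z$, with probability of order $z^{-\nu}$. Such jumps lower the expected value of a concave function. Creating symmetric jumps by rearranging a marginal is the idea of the Mineka coupling \cite{Lindvall}, and it is combined with concave test functions in \cite{LW}. There the aim is to bring together two copies of one process; here the jumps have to absorb the difference between two laws.

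\begin{thm}\label{thm:seq}
Let $F$ satisfy \eqref{eq:H}, let $G$ be any law on $[0,\infty)$, and let $0\le q<1-\nu$. A $q$-stable sequential coupling exists if and only if $\cT_{\nu+q}(F,G)<\infty$.
\end{thm}
\begin{proof}
Put $p=\nu+q$, so that $p<1$.

\emph{Sufficiency.} For $u\in(0,1)$ let $\chi_F(u)=\inf\{x\ge0:\oF(x)\le u\}$. This function is non-increasing, and $\chi_F(u)\sim(c_F/u)^{1/\nu}$ as $u\to0$. A pair of finite cost can be realized as $(\chi_F(U),S)$ with $U$ uniform on $(0,1)$. Then
\[
Y=1+(S-\chi_F(U))_+
\]
satisfies $\E[Y^p]<\infty$. For an integer $z\ge1$ put
\begin{equation}\label{eq:h}
h_z=c_F(z/3)^{-\nu}.
\end{equation}
If $4h_z<1$, let $\tau_z$ be the map of $(0,1)$ that exchanges $(h_z,2h_z]$ and $(3h_z,4h_z]$ by translation and fixes all other points. For the remaining $z\in\N_0$ let $\tau_z$ be the identity. Each $\tau_z$ is an involution that preserves Lebesgue measure.

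Take i.i.d.\ copies $(U_n,S_n)$ of $(U,S)$, and define $Z_0=0$ and
\begin{equation}\label{eq:chain}
A_n=\chi_F(\tau_{Z_n}(U_n)),\qquad Z_{n+1}=\lceil(Z_n+S_n-A_n)_+\rceil .
\end{equation}
Let $\cF_n$ be generated by $(U_i,S_i)_{i<n}$. Given $\cF_n$, the variable $A_n$ has law $F$ and $S_n$ has law $G$, so we have a sequential coupling. Moreover $(Z_n)$ is a Markov chain on $\N_0$, and $W_n\le Z_n$ by induction.

Let us estimate its drift at a state $z$. The variable $\xi=\chi_F(U)-\chi_F(\tau_z(U))$ is bounded and symmetric. The next state is at most $(z+\xi)_++Y$, so $\E_z[Z_1^p]<\infty$ for every $z$. Since $\chi_F(ih_z)\sim i^{-1/\nu}z/3$ for $i=1,2,3$, there is $\gamma>0$ such that, for all large $z$,
\[
|\xi|\le z/2,\qquad \bP(|\xi|\ge\gamma z)=2h_z .
\]
For these $z$, Taylor's formula and $\E[\xi]=0$ give
\[
\E[(z+\xi)^p]\le z^p-\frac{p(1-p)}{2}\Bigl(\frac{3z}{2}\Bigr)^{p-2}\E[\xi^2]\le z^p-2cz^q
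\]
for some $c>0$. By concavity,
\[
(z+\xi+Y)^p-(z+\xi)^p\le\min\{Y^p,\ p(z/2)^{p-1}Y\},
\]
and the mean of the right-hand side tends to $0$ as $z\to\infty$ by dominated convergence. Thus there is an integer $z_1\ge1$ such that
\[
\E_z[Z_1^p]\le z^p-cz^q,\qquad z\ge z_1 .
\]

We conclude as in Foster's criterion. Let $\rho=\inf\{m\ge1:Z_m<z_1\}$. The process $Z_{m\wedge\rho}^p+c\sum_{1\le i<m\wedge\rho}Z_i^q$, $m\ge1$, is a non-negative supermartingale, whence
\[
c\,\E_z\Bigl[\sum_{1\le m<\rho}Z_m^q\Bigr]\le\E_z[Z_1^p]<\infty .
\]
Decomposing according to the last visit to $\{0,\dots,z_1-1\}$ before time $n$, we obtain for $x\ge z_1$
\[
\E[Z_n^q;\,Z_n\ge x]\le\sum_{z<z_1}\E_z\Bigl[\sum_{1\le m<\rho}Z_m^q\one_{\{Z_m\ge x\}}\Bigr].
\]
The right-hand side is finite, does not depend on $n$, and tends to $0$ as $x\to\infty$. Hence the coupling is $q$-stable.

\emph{Necessity.} Consider a $q$-stable sequential coupling, and fix $b>0$ with $\bP(W_n\le b)\ge1/2$ for all $n$. By \eqref{eq:sum} there is $c>0$ such that $m(y)=\lfloor cy^\nu\rfloor$ satisfies
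\[
\bP(A_1+\dots+A_{m(y)}\le y/2)\ge1/2,\qquad y>0 .
\]
Fix $M>0$, put $Y_n=\min\{(S_n-A_n)_+,M\}$, and consider the events
\[
E_n=\{W_n\le b,\ Y_n>2b,\ A_{n+1}+\dots+A_{n+m(Y_n)}\le Y_n/2\}.
\]
On $E_n$ we have $W_i\ge Y_n/2>b$ for $n+1\le i\le n+1+m(Y_n)$. This range contains at least $cY_n^\nu$ indices. The ranges that belong to different events $E_n$ are disjoint, since $E_i$ requires $W_i\le b$. Therefore
\[
c\,2^{-q}\sum_{n<N}Y_n^p\one_{E_n}\le\sum_{1\le i\le N+cM^\nu}W_i^q\one_{\{W_i>b\}} .
\]
The sequence $(A_i)_{i>n}$ is independent of $\cF_{n+1}$, so $\bP(E_n\mid\cF_{n+1})\ge1/2$ on $\{W_n\le b,\ Y_n>2b\}$. Taking expectations we find
\begin{equation}\label{eq:seqnec}
\sum_{n<N}\E[Y_n^p;\,W_n\le b]\le C(N+M^\nu),
\end{equation}
with $C$ independent of $N$ and $M$. Now let
\[
\pi_N(\cdot)=\frac{\sum_{n<N}\bP((A_n,S_n)\in\cdot\,,\ W_n\le b)}{\sum_{n<N}\bP(W_n\le b)} .
\]
Since $W_n$ is $\cF_n$-measurable, $\pi_N$ has marginals $F$ and $G$. So the sequence $(\pi_N)$ has a weak limit point $\pi$, with the same marginals. By \eqref{eq:seqnec},
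\[
\int\min\{(s-a)_+,M\}^p\,\pi(da,ds)\le2C
\]
for every $M$. Letting $M\to\infty$ gives $\cT_p(F,G)\le2C$.
\end{proof}

\begin{rmk}
In a subcritical $GI/GI/1$ queue with finite means, the $q$-th moment of the stationary waiting time is finite exactly when the service time has a moment of order $1+q$ \cite{KW}. In Theorem \ref{thm:seq} the order becomes $\nu+q$, because a backlog $y$ is seen by about $y^\nu$ customers.
\end{rmk}

The cost can be bounded in terms of the tails. From now on we write
\[
D(x)=\oG(x)-\oF(x),\qquad D^*(x)=\sup_{y\ge x}D(y)_+ .
\]

\begin{lem}\label{lem:cost}
For all laws $F,G$ on $[0,\infty)$ and all $p>0$,
\[
\cT_p(F,G)\le p\int_0^\infty x^{p-1}D^*(x)\,dx .
\]
\end{lem}
\begin{proof}
The function $D^*$ is non-increasing and right-continuous, takes values in $[0,1]$ and vanishes at infinity. So it is the tail of a law $H$ on $[0,\infty)$. Let $G'$ be the law obtained by removing the lowest unit of mass from the measure $F+H$. Then $G'\le F+H$ as measures, and the tail of $G'$ is $\min\{1,\oF+D^*\}\ge\oG$.

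We can therefore construct $A,S,S'$ with laws $F,G,G'$ such that $S\le S'$ and $(A,S')$ is a maximal coupling of $F$ and $G'$. On $\{S'\ne A\}$ the variable $S'$ is distributed according to the measure $(G'-F)_+\le H$. Hence, for $x\ge0$,
\[
\bP(S-A>x)\le\bP(S'>x,\ S'\ne A)\le D^*(x),
\]
and it remains to integrate against $px^{p-1}dx$.
\end{proof}

\section{Stability under arbitrary couplings}\label{sec5}
The proof of necessity in Theorem \ref{thm:seq} fails for a general coupling, where a long service may be arranged to come just before a long interarrival time. A direct use of \eqref{eq:work} bounds the relative excess of $G$ over $F$ at a given scale by the probability that the waiting time is \emph{at least} of that scale. These probabilities need not be summable over the scales. We shall replace them by the probabilities that the waiting time is \emph{close to} that scale, using test functions that saturate in the presence of much larger values.

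We begin with these functions. Let us note that, for $0\le\alpha<\beta<1$ and $n=\lfloor1/\beta\rfloor$,
\begin{equation}\label{eq:elem}
(1-\alpha)^n-(1-\beta)^n\ge n(\beta-\alpha)(1-\beta)^{n-1}\ge\frac1{2e}\Bigl(1-\frac\alpha\beta\Bigr).
\end{equation}
Put $K=1000$. Let $(a_n)$ and $(s_n)$ be two i.i.d.\ sequences in $\N_0$ such that, for all $j\ge1$,
\begin{equation}\label{eq:ranks}
\alpha_j:=\bP(a_0\ge j)<\beta_j:=\bP(s_0\ge j)<1,\qquad \beta_{j+1}\le K^{-2}\beta_j .
\end{equation}
Fix $j\ge1$. A \emph{word of level $r$} is a vector of $n_r=\lfloor1/\beta_j\rfloor K^r$ non-negative integers. A word $x$ of level $r+1$ is the concatenation of $K$ words $x^1,\dots,x^K$ of level $r$. Let $\kappa(t)=\min\{t_+,1\}$. We define functions $\Phi_r$ on words of level $r$ by $\Phi_0(x)=\one_{\{\max x\ge j\}}$ and
\begin{equation}\label{eq:Phi}
\Phi_{r+1}(x)=
\begin{cases}
1&\text{if }\max x\ge j+r+1,\\[2pt]
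\kappa\Bigl(\dfrac12+\dfrac2K\displaystyle\sum_{i=1}^K\bigl(\Phi_r(x^i)-m_r\bigr)\Bigr)&\text{otherwise,}
\end{cases}
\end{equation}
where $m_r=\E[\Phi_r(a_0,\dots,a_{n_r-1})]$. Each $\Phi_r$ takes values in $[0,1]$, is non-decreasing in every coordinate, and equals $1$ when $\max x\ge j+r$. Finally, let
\[
\delta_r=\E[\Phi_r(s_0,\dots,s_{n_r-1})]-m_r .
\]

\begin{lem}\label{lem:amp}
We have $\delta_0\ge(1-\alpha_j/\beta_j)/(2e)$, and there is $R\ge0$ such that $\delta_R>1/16$ and $\delta_R\ge2^{R-1}\delta_0$.
\end{lem}
\begin{proof}
The first claim is \eqref{eq:elem}. For either of the two sequences, a word of level $r$ contains an entry at least $j+r$ with probability at most $n_r\beta_{j+r}\le K^{-r}$. Let $V_r$ be the variance of $\Phi_r$ under either law. Since $\kappa$ is $1$-Lipschitz with values in $[0,1]$, Eq.~\eqref{eq:Phi} gives $V_{r+1}\le(4/K)V_r+K^{-r-1}$. By induction,
\begin{equation}\label{eq:var}
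V_r\le(5/K)^r .
\end{equation}

Suppose now that $\delta_r\le1/16$. The numbers $\delta_r$ depend only on the two marginal laws. By \eqref{eq:ranks} we may thus compute $\delta_{r+1}$ from words $x\le y$ of level $r+1$ whose pairs of coordinates are i.i.d., with $x$ distributed as the $a_n$ and $y$ as the $s_n$. Put $X_i=\Phi_r(x^i)\le Y_i=\Phi_r(y^i)$. Let $\Omega_i$ be the event that $\max x^l\le j+r$ for all $l\ne i$ and
\[
\Bigl|\frac2K\sum_{l\ne i}(X_l-\E[X_l])\Bigr|\le\frac14,\qquad
\Bigl|\frac2K\sum_{l\ne i}(Y_l-\E[Y_l])\Bigr|\le\frac14 .
\]
This event is independent of $(X_i,Y_i)$. By \eqref{eq:var} and Chebyshev's inequality,
\[
\bP(\Omega_i^c)\le\frac{128}{K}\Bigl(\frac5K\Bigr)^r+K^{-r-1}\le\eta_r:=\frac{129}{K}\Bigl(\frac5K\Bigr)^r .
\]
We claim that
\begin{equation}\label{eq:gain}
\Phi_{r+1}(y)-\Phi_{r+1}(x)\ge\frac2K\sum_{i=1}^K(Y_i-X_i)\one_{\Omega_i}.
\end{equation}
By monotonicity we may assume that, for some $i$, the event $\Omega_i$ occurs and $X_i<Y_i$. Then $X_i<1$, so $\max x^i<j+r$, and therefore $\max x\le j+r$. Let $t_x\le t_y$ be the arguments of $\kappa$ in \eqref{eq:Phi} for $x$ and for $y$. On $\Omega_i$,
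\[
t_x\ge\frac12-\frac14-\frac2K\ge0,\qquad t_y\le\frac12+\frac14+\frac2K+2\delta_r\le1 .
\]
So $\Phi_{r+1}(x)=t_x$ and $\Phi_{r+1}(y)\ge t_y$. Since $t_y-t_x=\frac2K\sum_l(Y_l-X_l)$, this proves \eqref{eq:gain}.

Taking expectations, $\delta_{r+1}\ge2(1-\eta_r)\delta_r$ whenever $\delta_r\le1/16$. As $\delta_0>0$ and $\prod_r(1-\eta_r)\ge1-\sum_r\eta_r>1/2$, there is a first index $R$ with $\delta_R>1/16$, and it satisfies $\delta_R\ge2^{R-1}\delta_0$.
\end{proof}

We can now prove a necessary condition which requires nothing of the tails. The queue is turned into sequences of integers by the method of collective marks (see \cite{Runnenburg}), used at many intensities at once.

\begin{thm}\label{thm:nec}
Let $F$ and $G$ be laws on $[0,\infty)$, with $G$ not concentrated at $0$, which admit a stable coupling. If $v_1>v_2>\dots>0$ satisfy $1-\hG(v_{j+1})\le10^{-6}(1-\hG(v_j))$ for all $j$, then
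\[
\sum_{j}\frac{(\hF(v_j)-\hG(v_j))_+}{1-\hG(v_j)}<\infty .
\]
\end{thm}
\begin{proof}
Deleting the vanishing terms preserves the hypothesis. So we may assume that the sequence is infinite and that $\alpha_j=1-\hF(v_j)$ and $\beta_j=1-\hG(v_j)$ satisfy $\alpha_j<\beta_j$ for all $j$. Note that $v_j\to0$. We have to show that $\sum_j(1-\alpha_j/\beta_j)<\infty$.

Take a stationary version of the queue and an independent Poisson point process $\Pi$ of unit intensity on $[0,\infty)^2$. The \emph{rank} of a bounded time interval $J$ is the largest $j$ such that $\Pi$ has a point in $J\times[0,v_j]$, or $0$ if there is no such $j$. Ranks are almost surely finite. Let $T_n=A_0+\dots+A_{n-1}$, and let $a_n$, $w_n$, $s_n$ be the respective ranks of
\[
[T_n,T_{n+1}),\qquad[T_n,T_n+W_n),\qquad[T_n+W_n,T_n+W_n+S_n).
\]
The sequence $(a_n,w_n,s_n)$ is stationary. By \eqref{eq:lindley} we have $T_n+W_n+S_n\le T_{n+1}+W_{n+1}$, so the service intervals are disjoint. Given the queue, the $s_n$ are thus independent, and $s_n\ge j$ with probability $1-e^{-v_jS_n}$. It follows that $(s_n)$ is i.i.d.\ with $\bP(s_0\ge j)=\beta_j$. In the same way $(a_n)$ is i.i.d.\ with $\bP(a_0\ge j)=\alpha_j$. Hence \eqref{eq:ranks} holds.

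For a block of customers $I=\{l,\dots,m-1\}$, let $a_I$ and $s_I$ be the corresponding words and put $w(I)=w_m$. The waiting and service intervals of all customers of $I$ lie in $[T_l,T_m+W_m)$. Therefore
\begin{equation}\label{eq:cover}
\max_{n\in I}\max\{w_n,s_n\}\le\max\{\max a_I,\ w(I)\}.
\end{equation}

Fix $j$ so large that $\bP(w_0\ge j)\le1/32$, and consider the functions $\Phi_r$ associated with $j$. For a block $I$ of $n_r$ customers define
\[
\Delta_r(I)=(\Phi_r(s_I)-\Phi_r(a_I))_+,\qquad g_r=\E[\Delta_r(I);\ w(I)<j+r].
\]
By stationarity $g_r$ does not depend on $I$, and \eqref{eq:cover} gives $g_0=0$.

Let $I$ be a block of $n_{r+1}$ customers, divided into consecutive blocks $I_1,\dots,I_K$ of $n_r$ customers. Suppose that $w(I)\le j+r$ and $\Delta_{r+1}(I)>0$. Then $\Phi_{r+1}(a_I)<1$, so $\max a_I\le j+r$. By \eqref{eq:cover}, $\max s_I$ and all the $w(I_i)$ are at most $j+r$ as well. Both words then fall under the second case of \eqref{eq:Phi}, and
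\[
\Delta_{r+1}(I)\le\frac2K\sum_{i=1}^K\Delta_r(I_i)
\le\frac2K\sum_{i=1}^K\Bigl(\Delta_r(I_i)\one_{\{w(I_i)<j+r\}}+\one_{\{w(I_i)=j+r\}}\Bigr).
\]
Thus $g_{r+1}\le2g_r+2\bP(w_0=j+r)$. With $R$ as in Lemma \ref{lem:amp}, we get
\[
g_R\le2^R\sum_{r\ge0}2^{-r}\bP(w_0=j+r).
\]
On the other hand $\delta_R\le g_R+\bP(w_0\ge j)\le g_R+\delta_R/2$, so that $g_R\ge2^{R-2}\delta_0$. Combining the two bounds with the first claim of Lemma \ref{lem:amp},
\[
1-\frac{\alpha_j}{\beta_j}\le8e\sum_{r\ge0}2^{-r}\bP(w_0=j+r)
\]
for all large $j$. The sum over $j$ of the right-hand side is at most $16e$.
\end{proof}

\begin{rmk}
If both means are finite, the terms of the series tend to $(1-\E[A_0]/\E[S_0])_+$. We recover the necessary condition $\E[S_0]\le\E[A_0]$ of \cite{Loynes}.
\end{rmk}

\begin{cor}\label{cor:lap}
Let $F$ satisfy \eqref{eq:H}, let $G$ be any law on $[0,\infty)$, and let $0\le q<1$. If a $q$-stable coupling exists, then
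\begin{equation}\label{eq:lap}
\int_0^1\frac{(\hF(v)-\hG(v))_+}{v^{1+\nu+q}}\,dv<\infty .
\end{equation}
\end{cor}
\begin{proof}
We may assume that $G$ is not concentrated at $0$. Put $\varepsilon=(\hF-\hG)_+/(1-\hG)$. Every positive sequence tending to $0$ has a subsequence to which Theorem \ref{thm:nec} applies, so $\varepsilon(v)\to0$ as $v\to0$. By \eqref{eq:H} it follows that
\begin{equation}\label{eq:comp}
cv^\nu\le1-\hG(v)\le Cv^\nu\quad\text{for all small $v$ with $\varepsilon(v)>0$.}
\end{equation}
It is therefore enough to show that $\int_0^1\varepsilon(v)v^{-1-q}dv<\infty$.

Let $q=0$, and let $v_j$ maximize $\varepsilon$ on $[2^{-j-1},2^{-j}]$. By \eqref{eq:comp}, if the integer $L$ is large enough, the $v_j$ with $j$ large, $j$ in a fixed class modulo $L$, and $\varepsilon(v_j)>0$ satisfy the hypothesis of Theorem \ref{thm:nec}. Adding the $L$ classes gives $\sum_j\varepsilon(v_j)<\infty$, as required.

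Let $q>0$, and take a stationary version. From \eqref{eq:work} we get
\[
\hF(v)^n-\hG(v)^n\le\E[1-e^{-vW_0}]
\]
for every $n$. By \eqref{eq:elem}, $\varepsilon(v)\le2e\,\E[1-e^{-vW_0}]$. Finally,
\[
\int_0^\infty\E[1-e^{-vW_0}]\,v^{-1-q}dv=\frac{\Gamma(1-q)}{q}\,\E[W_0^q]<\infty .\qedhere
\]
\end{proof}

This necessary condition meets the sufficient one of Section \ref{sec4} under the following assumption on $D=\oG-\oF$: there are $x_0\ge1$ and $C$ such that
\begin{equation}\label{eq:reg}
D(y)_+\le C\,D(x)_+\qquad\text{whenever }x_0\le x\le y\le2x .
\end{equation}
It holds if $\oG/\oF$ is eventually non-increasing, if $D$ is eventually positive and regularly varying, or if $D$ is eventually non-positive.

\begin{thm}\label{thm:test}
Assume \eqref{eq:H} and \eqref{eq:reg}, and let $0\le q<1-\nu$. The following statements are equivalent:
\begin{enumerate}
\item[(i)] there is a $q$-stable coupling;
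\item[(ii)] there is a $q$-stable sequential coupling;
\item[(iii)] $\displaystyle\int_1^\infty(\oG(x)-\oF(x))_+\,x^{\nu+q-1}dx<\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
Put $p=\nu+q<1$. Clearly (ii) implies (i).

Assume (i). If $D(x)\le0$ for some $x\ge x_0$, then $D\le0$ on $[x,\infty)$ by \eqref{eq:reg}, and (iii) holds. Otherwise $D>0$ on $[x_0,\infty)$. From $\hF(v)-\hG(v)=v\int_0^\infty e^{-vx}D(x)dx$ and $|D|\le1$ we obtain
\[
\int_{x_0}^\infty e^{-vx}D(x)\,dx\le\frac{(\hF(v)-\hG(v))_+}{v}+x_0 .
\]
Multiply by $v^{-p}$ and integrate over $(0,1)$. The right-hand side has a finite integral by Corollary \ref{cor:lap}. Since $\int_0^1v^{-p}e^{-vx}dv\ge e^{-1}x^{p-1}$ for $x\ge1$, Tonelli's theorem gives (iii).

Assume (iii). For $y\ge2x_0$, condition \eqref{eq:reg} yields $D(y)_+\le C\int_{y/2}^yD(t)_+\,dt/t$. Hence $D^*(x)\le C\int_{x/2}^\infty D(t)_+\,dt/t$ for $x\ge2x_0$, and
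\[
\int_{2x_0}^\infty x^{p-1}D^*(x)\,dx\le C\int_{x_0}^\infty D(t)_+\,t^{p-1}dt<\infty .
\]
Now (ii) follows from Lemma \ref{lem:cost} and Theorem \ref{thm:seq}.
\end{proof}

\section{Some features of coupled fractional $M/E_k/1$ queues}\label{sec6}
In this section $F=ML_\nu(\lambda)$. We study the stability region, the waiting times at the critical load, and some service laws that dominate $F$.

\subsection{Stability region}\label{sub61}
Lemma \ref{lem:two} shows that the time-change is a better coupling than independence. It is not the best one, but it misses only the boundary of the attainable region.

\begin{thm}\label{thm:erlang}
Let $\nu\in(0,1)$ and $k\ge1$. The laws $F=ML_\nu(\lambda)$ and $G=GE_\nu(k,k\mu)$ admit a stable coupling if and only if $\lambda\le\mu$. In that case they admit a $q$-stable sequential coupling for every $0\le q<\min\{\nu,1-\nu\}$.
\end{thm}
\begin{proof}
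If $\lambda\le\mu$, then $D^*(x)=O(x^{-2\nu})$ by \eqref{eq:tails}. Lemma \ref{lem:cost} gives $\cT_{\nu+q}(F,G)<\infty$ for $q<\nu$, and Theorem \ref{thm:seq} applies when also $q<1-\nu$. If $\lambda>\mu$, then $\hF(v)-\hG(v)\sim(\mu^{-1}-\lambda^{-1})v^\nu$ by \eqref{eq:LT}, so \eqref{eq:lap} fails for $q=0$.
\end{proof}

\begin{rmk}
For $k=1$ and $\lambda=\mu$ one can simply take $S_n=A_n$, and nobody waits.
\end{rmk}

\begin{rmk}
For $\nu=1$, $k\ge2$ and $\lambda=\mu$ no coupling is stable. Indeed, if $(W_n)$ were tight, \eqref{eq:work} and the central limit theorem would make a centred normal law of variance $1/(k\lambda^2)$ stochastically smaller than one of variance $1/\lambda^2$, which is false. So, for $k\ge2$, the critical load can be sustained for every $\nu<1$ but not in the classical case.
\end{rmk}

\subsection{Moments of the waiting time at the critical load}\label{sub62}
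When $\lambda=\mu$ and $k\ge2$, the range of $q$ in Theorem \ref{thm:erlang} is sharp. The obstruction changes at $\nu=1/2$.

\begin{thm}\label{thm:mom}
Let $k\ge2$, $F=ML_\nu(\lambda)$, $G=GE_\nu(k,k\lambda)$ and $q\ge0$. A $q$-stable sequential coupling exists if and only if $q<\min\{\nu,1-\nu\}$. Moreover, for $q\ge\nu$ no coupling, sequential or not, is $q$-stable.
\end{thm}
\begin{proof}
Existence is part of Theorem \ref{thm:erlang}. By \eqref{eq:LT} and Bernoulli's inequality we have $\hG\le\hF$, and
\begin{equation}\label{eq:second}
\hF(v)-\hG(v)\sim\frac{k-1}{2k\lambda^2}\,v^{2\nu}\qquad\text{as }v\to0 .
\end{equation}
So \eqref{eq:lap} fails for $q=\nu$, which proves the last claim.

It remains to exclude a $(1-\nu)$-stable sequential coupling when $\nu>1/2$. Suppose that one exists, take a stationary version, and put $\omega(v)=\E[e^{-vW_0}]$. Since $\E[W_0^{1-\nu}]<\infty$, dominated convergence gives $1-\omega(v)=o(v^{1-\nu})$ as $v\to0$.

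Let us first show that the server is never idle. The idle time $J=W_1-(W_0+S_0-A_0)$ is non-negative. Using the independence of $W_0$ and $S_0$, and the inequality $xy\ge x+y-1$ on $[0,1]^2$, we get
\begin{align*}
\E\bigl[e^{-v(W_0+S_0)}(1-e^{-vJ})\bigr]
&=\omega(v)\hG(v)-\E\bigl[e^{-vW_1}e^{-vA_0}\bigr]\\
&\le\omega(v)\hF(v)-\omega(v)-\hF(v)+1\\
&=(1-\omega(v))(1-\hF(v))=o(v).
\end{align*}
Dividing by $v$ and using Fatou's lemma we find $\E[J]=0$. Thus $W_1=W_0+S_0-A_0$ almost surely.

Next we show that the backlog has no upward drift, by a truncation argument of the kind used in \cite{Simons}. The function $\psi_v(x)=(1-e^{-vx})/v$ is increasing and $1$-Lipschitz on $[0,\infty)$, and $A_0-S_0\le W_0$. Hence $W_0+\psi_v(S_0)-\psi_v(A_0)$ is non-negative, and it tends to $W_1$ as $v\to0$. Each of $A_0$ and $S_0$ is independent of $W_0$. The conditional Fatou lemma, together with \eqref{eq:second} and $2\nu>1$, then gives
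\[
\E[W_1\mid W_0]\le W_0+\lim_{v\to0}\frac{\hF(v)-\hG(v)}{v}=W_0 .
\]
Since $W_0$ and $W_1$ have the same law, it follows that
\[
\E\bigl[e^{-W_1}-e^{-W_0}+e^{-W_0}(W_1-W_0)\bigr]\le0 .
\]
By strict convexity the integrand is non-negative and vanishes only if $W_1=W_0$. Therefore $S_0=A_0$ almost surely, which is impossible because $F\ne G$.
\end{proof}

\begin{rmk}
For $\nu\le1/2$, Theorem \ref{thm:mom} settles the moment question among all couplings. For $\nu>1/2$ we do not know whether a non-sequential coupling can be $q$-stable for some $q\in[1-\nu,\nu)$.
\end{rmk}

\subsection{Services longer than the interarrival times}\label{sub63}
With finite means, a service law that strictly dominates the interarrival law rules out stability. For Mittag-Leffler arrivals it does not.

\begin{cor}\label{cor:long}
Let $A$ have law $F=ML_\nu(\lambda)$.
\begin{enumerate}
\item[(a)] If $G$ is the law of $A+b$ with $b>0$, there is a $q$-stable sequential coupling for every $0\le q<1-\nu$.
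\item[(b)] If $G$ is the law of $A+A/\log^\beta(e+A)$ with $\beta>0$, there is a stable coupling if and only if $\beta>1$.
\item[(c)] If $\nu\le1/2$, $k\ge2$ and $G=GE_\nu(k,k\lambda)$, then $\oG(x)>\oF(x)$ for all $x>0$, and there is a stable coupling.
\end{enumerate}
\end{cor}
\begin{proof}
In (a) we have $\cT_p(F,G)\le b^p$, so Theorem \ref{thm:seq} applies.

In (b), for large $x$ we have $\oG(x)=\oF(y)$, where $y+y/\log^\beta(e+y)=x$. By \eqref{eq:tails},
\[
D(x)=c_F(y^{-\nu}-x^{-\nu})+O(x^{-2\nu})\sim\nu c_F\,x^{-\nu}(\log x)^{-\beta}.
\]
Thus \eqref{eq:reg} holds, and we apply Theorem \ref{thm:test} with $q=0$.

In (c), a stable coupling exists by Theorem \ref{thm:erlang}. To compare the tails, fix $x>0$ and put $\phi(t)=\bP(\sigma_\nu(t)>x)=\bP(L_\nu(x)\le t)$. The process $\sigma_\nu$ has the law of the composition $\sigma_{2\nu}\circ\sigma_{1/2}$ of two independent subordinators, where $\sigma_1(t)=t$. Hence $L_\nu(x)$ has the law of $L_{1/2}(L_{2\nu}(x))$, that is, of $\sqrt{2L_{2\nu}(x)}\,|N|$ with $N$ an independent standard normal variable. So $\phi$ is a mixture of half-normal distribution functions and is strictly concave. If $B_1,\dots,B_k$ are independent exponential variables of rate $\lambda$, Jensen's inequality gives
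\[
\oG(x)=\E\Bigl[\phi\Bigl(\frac{B_1+\dots+B_k}{k}\Bigr)\Bigr]>\E[\phi(B_1)]=\oF(x).\qedhere
\]
\end{proof}

\section{Simulation of a stable critical queue}\label{sec7}
For $F=ML_\nu(\lambda)$ and $G=GE_\nu(k,k\lambda)$, the construction of Theorem \ref{thm:seq} can be started from the quantile pair $(\chi_F(U),\chi_G(U))$. Indeed, by \eqref{eq:tails}, both $\chi_F(u)$ and $\chi_G(u)$ equal $(c_F/u)^{1/\nu}(1+O(u))$ as $u\to0$, with $c_F=1/(\lambda\Gamma(1-\nu))$. Hence $|\chi_G(u)-\chi_F(u)|^\nu=O(u^{\nu-1})$, which is integrable. By \eqref{eq:h} and \eqref{eq:chain}, the following algorithm produces a stable coupling.
\begin{enumerate}
\item[Step 1] Start with $n=0$ and $W_0=Z_0=0$.
\item[Step 2] Draw a new uniform variable $U$ on $(0,1)$ and set $S_n=\chi_G(U)$.
\item[Step 3] If $Z_n\ge1$ and $h=c_F(Z_n/3)^{-\nu}$ is less than $1/4$, set $U'=U+2h$ when $h<U\le2h$, and $U'=U-2h$ when $3h<U\le4h$. In all other cases set $U'=U$.
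\item[Step 4] Set $A_n=\chi_F(U')$, $W_{n+1}=(W_n+S_n-A_n)_+$ and $Z_{n+1}=\lceil(Z_n+S_n-A_n)_+\rceil$.
\item[Step 5] Increase $n$ by one and return to Step 2.
\end{enumerate}
The arrivals form a fractional Poisson process and the services are i.i.d.\ generalized Erlang variables, as in \cite{ALP}. The exchange in Step 3 cannot be dropped in general. Without it, for $\nu\le1/2$ and $k\ge2$, Corollary \ref{cor:long}(c) gives $S_n>A_n$ for every $n$, and the waiting times increase to infinity.

\end{document}
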